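# Position Discounts Set the Price of Conservative Exploration in Contextual Cascading Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A conservative learner must keep its cumulative reward above a $1-\epsilon$ fraction of the reward of a baseline. In $d$-dimensional linear bandits this adds a term of order $d^2/\epsilon$ to the regret. We study the conservative contextual combinatorial cascading bandit of Wang, Zhao, Li and Shao with the disjunctive reward, allowing baseline items and new items to share a list. For all position discounts that decay at least geometrically, we determine the minimax regret up to logarithmic factors. With geometric discounts, long lists and attraction probabilities bounded away from one, it is $\min\{T,\ d\sqrt T+(d\sqrt T)^{1-\nu}(d^2/\epsilon)^{\nu}\}$ for an explicit $\nu\in(0,1)$. With unrestricted attraction probabilities, the saving over $d^2/\epsilon$ is the exponential of the square root of a logarithm, and we find the exact constant in the exponent. One algorithm attains both rates without knowing the baseline reward. Algorithms that only switch between the baseline and a list of new items obtain no saving.

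## 1 Introduction

A recommender that learns online has to show items before it knows their value. The multi-armed bandit is the standard model of this problem, and regret measures the reward lost while learning.

Several variants bring the model closer to practice. In a contextual bandit, the value of an item is linear in a $d$-dimensional feature vector. In a cascading bandit, the user reads a list of $K$ items and stops at the first attractive one, and a click at position $k$ is worth a discount $\gamma_k$. In a conservative bandit, the learner must at all times have earned a $1-\epsilon$ fraction of the reward of a baseline.

Wang et al. [20] combine these variants in the $C^4$-bandit. They bound the regret by an unconstrained term plus a constant for the conservative mechanism, and they leave lower bounds open. For linear bandits the worst-case constant has order $d^2/\epsilon$ [22], which suggests $d\sqrt T+d^2/\epsilon$ as the limit of improvement.

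Position discounts change this answer. If each item is skipped with probability $q$, then an experiment at position $k$ is observed with probability $q^{k-1}$, and each observation costs about $\gamma_k$ times as much as one at the top. Deep experiments are therefore cheap but slow. We show that this tradeoff determines the minimax regret. If attraction probabilities are at most $\bar w$, the relevant quantity is

$$
\Psi=\sup_{q>0,\ 1-\bar w\le q\le 1}\Phi(q),\qquad
\Phi(q)=q\,\min\Big\{T,\ \min_{k\le K}\Big[d\sqrt{T/q^{k}}+\frac{d^2\gamma_k}{\epsilon}\Big]\Big\}.
$$

Section 3 formulates the problem and Section 4 gives the algorithm. Section 5 proves the regret bounds, and Section 6 evaluates them.

The paper makes three contributions. First, we prove a lower bound for every discount profile and every attraction level of the baseline. Second, we give an algorithm that matches it, so that the minimax regret is $\tilde\Theta(\Psi)$, whenever the discounts decay at least geometrically. Third, we show that the design of $C^4$-UCB cannot achieve this. It plays either the baseline or a list of other items, and every such algorithm pays the full $d^2/\epsilon$.

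For example, take $\gamma_k=2^{1-k}$, $\bar w=1/2$, $K\ge\log_2T$, $T\ge d^4$ and $\epsilon=1/T$. The learner may fall behind the baseline by at most one click over the whole horizon. Switching algorithms have regret $\Omega(T)$, while the minimax regret is $\tilde\Theta(d^{4/3}T^{2/3})$.

**Table 1.** Regret for a baseline reward of constant order, omitting logarithms and the trivial bound $T$. The last two rows use geometric discounts and fixed $\bar w<1$. In the first row, $p^*$ is the least probability of observing a whole list, and $[\Delta_l,\Delta_h]$ contains the gap of the baseline.

| Setting | Regret | Bound |
|---|---|---|
| $C^4$-UCB [20] | $\frac{d\sqrt{KT}}{p^*}+\frac{K^2d^4\Delta_h}{(p^*)^4\epsilon(\epsilon+\Delta_l)^3}$ | upper |
| Linear bandit [22] | $d\sqrt T+d^2/\epsilon$ | upper and lower |
| Cascade, switching only (Theorem 3) | $d\sqrt T+d^2/\epsilon$ | lower |
| Cascade, all lists (Corollary 1) | $d\sqrt T+(d\sqrt T)^{1-\nu}(d^2/\epsilon)^\nu+\gamma_Kd^2/\epsilon$ | upper and lower |

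## 2 Related Work

**Contextual Bandit** We use the determinant argument of Abbasi-Yadkori et al. [1] and variance-weighted regression as in Zhou et al. [24]. Our index has a capped quadratic bonus, a form that Oh and Lee [17] study for unconstrained linear bandits. Here its coefficient is set by the safety budget and the position. Gaussian priors were used for linear bandit lower bounds by Rusmevichientong and Tsitsiklis [18].

**Combinatorial Bandit** Zhang et al. [23] and Du et al. [6] give switching algorithms for conservative combinatorial bandits. Katariya et al. [9] interleave new items with baseline items under a per-round constraint. They compare the lower confidence bound of a new item with the upper bound of a baseline item, and our swap rule relaxes this comparison. Hu et al. [8] protect a baseline in semi-bandits. None of these works has cascading feedback.

**Cascading Bandit** Kveton et al. [11] introduce the model, and Li et al. [14] study it with contexts and position discounts. Vial et al. [19] and Liu et al. [15] sharpen the unconstrained bounds using variance-aware intervals. Combes et al. [4] identify the best position for exploration in an asymptotic, unconstrained setting, where the speed of observation is not a bottleneck. BubbleRank [13] improves a given list by swaps under a per-round safety requirement.

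**Conservative Bandit** Wu et al. [21] introduce the constraint and prove that an additive price is necessary; see also Lattimore [12]. As in [21], our hard instances make a typical new item slightly worse than the baseline. Kazerouni et al. [10] treat linear rewards and use nested confidence sets for an unknown baseline. Garcelon et al. [7] and Du et al. [6] use realized rewards to measure the budget. We use both devices. Yang et al. [22] give matching bounds for linear bandits. Later work covers nonlinear rewards [5] and sharper safety certificates [3]. To our knowledge, no earlier result gives the dependence of the price on the discounts.

## 3 Problem Formulation

We mostly follow the notation of [14, 20]. Let $E$ be a finite set of items, and let $1=\gamma_1\ge\dots\ge\gamma_K>0$ be known discounts. Put $\gamma_{K+1}=0$, $\mu_k=\gamma_k-\gamma_{k+1}$ and $C_\gamma=\sum_k\gamma_k^2$.

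In round $t$ the learner sees contexts $x_{t,a}\in\mathbb R^d$ for $a\in E$ and a baseline list $B_t$ of $K$ distinct items of $E$. Both may depend on the past. The weight of item $a$ is $w_t(a)=\theta_*^\top x_{t,a}$, where $\theta_*$ is unknown.

The learner shows a list $A_t$ of $K$ distinct items. Each item attracts the user independently, with probability equal to its weight, and the user clicks the first attractive one. Let $O_t$ be its position, or $K$ if there is no click. The learner observes the first $O_t$ outcomes. It receives $G_t=\gamma_{O_t}$ if there is a click and $G_t=0$ otherwise. The expected reward is the disjunctive objective used in the experiments of [20]:

$$
f(A,w)=\sum_{k=1}^K\gamma_kw(a_k)\prod_{i<k}(1-w(a_i))=1-\sum_{k=1}^K\mu_k\prod_{i\le k}(1-w(a_i)).\tag{1}
$$

The second form shows that the best list contains the $K$ largest weights in decreasing order. It also shows that $f$ is affine in the $j$-th weight, with slope in $[0,\gamma_j\prod_{i<j}(1-w(a_i))]$. Write $F(b)$ for the reward of a list whose weights all equal $b$.

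**Assumption 1.** $\|\theta_*\|_2\le1$, $\|x_{t,a}\|_2\le1$ and $w_t(a)\in[0,\bar w]$, where $\bar w\le 1$.

**Assumption 2.** $f(B_t,w_t)\ge u_0>0$ for all $t$.

For $\epsilon\in(0,1]$, the conservative constraint is

$$
\sum_{s\le t}f(A_s,w_s)\ge(1-\epsilon)\sum_{s\le t}f(B_s,w_s)\qquad\text{for all }t\le T.\tag{2}
$$

The regret is $R(T)=\sum_{t\le T}[\max_Af(A,w_t)-f(A_t,w_t)]$. The minimax regret $R^*$ is the infimum of the worst-case value of $\mathbb ER(T)$, over algorithms that satisfy (2) with probability at least $9/10$ on every instance.

Our action set differs from that of [20], where a list cannot mix baseline items with other items. To cover that model too, call an algorithm *top-first* if every list it shows that contains a non-baseline item begins with one. All algorithms for the action set of [20] are top-first. Shorter lists need no separate treatment, since padding a list with baseline items loses neither reward nor feedback.

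## 4 Algorithms

The same algorithm handles known and unknown baseline rewards. It is given a failure probability $\delta\in(0,1)$, but not $u_0$ or $\bar w$. Set

$$
\ell=\ln(5KT/\delta),\qquad \beta=75d\ell,\qquad D=2500d^2\ell^2,\qquad \zeta=1/(KT).
$$

### 4.1 Construction of confidence set

Let $\mathcal C_0$ be the unit ball. In round $t$ put

$$
\Theta_t=\{\theta\in \mathcal C_{t-1}:\ 0\le\theta^\top x_{t,a}\le1\text{ for all }a\}.
$$

Let $L_t(a)$ and $U_t(a)$ be the minimum and maximum of $\theta^\top x_{t,a}$ over $\Theta_t$. If $\Theta_t$ is empty, the algorithm stops updating and plays the baseline from then on.

Number the observed outcomes $Y_1,Y_2,\dots$. If outcome $i$ belongs to item $a$ in round $t$, put $x_i=x_{t,a}$ and $v_i=\max\{U_t(a)(1-L_t(a)),\zeta\}$. With sums over the outcomes of the first $t$ rounds, define

$$
V_t=I+\sum_i\frac{x_ix_i^\top}{v_i},\qquad
\hat\theta_t\in\arg\min_{\theta\in\Theta_t}\sum_i\frac{(Y_i-\theta^\top x_i)^2}{v_i},
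$$

$$
\mathcal C_t=\{\theta\in\Theta_t:\ \|\theta-\hat\theta_t\|_{V_t}^2\le\beta\}.
$$

These sets are nested, and all the optimization problems are convex.

**Lemma 1.** With probability at least $1-\delta/5$, $\theta_*\in \mathcal C_t$ for all $t\le T$.

The proof is in Appendix A. For $0\le l<u\le 1$, define the *information* of the interval $[l,u]$ by

$$
\iota(l,u)=\frac{(u-l)^2}{u(1-l)}=(u-l)\Big(1-\frac{l(1-u)}{u(1-l)}\Big),
$$

and put $\iota(l,l)=0$. The last expression shows that $\iota(l,u)\le u-l\le1$ and that $\iota$ is monotone under inclusion of intervals. Write $\iota_t(a)=\iota(L_t(a),U_t(a))$.

### 4.2 Guarantee of conservative constraint

The algorithm edits the baseline from the top down. It accepts a swap when the possible loss is at most $\lambda_t$ times the information gained. The total information is at most $D$, so choosing $\lambda_t$ as the budget divided by $D$ keeps the total loss within the budget.

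> **Algorithm 1 ($C^4$-Swap).** In each round $t$:
>
> 1. Compute $L_t$ and $U_t$. Set $Z_t=\frac12\big(\sum_{s<t}G_s-\ell\big)_+$ and $\lambda_t=\epsilon Z_t/D$.
> 2. Arrange all items in a sequence $a_1,\dots,a_{|E|}$ that begins with $B_t$.
> 3. For $j=1,\dots,K$:
>    - Define $\mathrm{bid}_j(a)=\min\{U_t(a),\ L_t(a)+\lambda_t\iota_t(a)/\gamma_j\}$.
>    - Among the items after place $j$, if there are any, let $a$ have the largest bid. Swap $a$ and $a_j$ if $\mathrm{bid}_j(a)>U_t(a_j)$.
>    - Leave the loop if $\sum_{i\le j}\iota_t(a_i)\ge1$.
> 4. Show $A_t=(a_1,\dots,a_K)$ and compute $\mathcal C_t$.

From now on $a_1,a_2,\dots$ is the final sequence of the round, and $m_t$ is the last value of $j$ in the loop. After step $j$, every item behind place $j$ bids at most $U_t(a_j)$. This includes a displaced item, whose bid is at most its own upper bound. Later steps only permute these items, so

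$$
L_t(a_i)\le\mathrm{bid}_j(a_i)\le U_t(a_j)\qquad\text{for } j\le m_t,\ i>j.\tag{3}
$$

Let $r_j=\prod_{i<j}(1-w_t(a_i))$ be the probability of reaching position $j$. The expected information of the round is

$$
\mathcal I_t=\sum_{j\le m_t}r_j\,\iota_t(a_j).
$$

Write $f_t=f(A_t,w_t)$. The next lemma is also proved in Appendix A.

**Lemma 2.** There is an event $\mathcal E$ of probability at least $1-\delta$ on which $w_t(a)\in[L_t(a),U_t(a)]$ for all $t$ and $a$, and

$$
\sum_{t\le T}\mathcal I_t\le D,\qquad \frac14\sum_{s<t}f_s-\ell\le Z_t\le\sum_{s<t}f_s\quad\text{for all }t.
$$

**Lemma 3.** On $\mathcal E$, constraint (2) holds, and $\lambda_t\ge\epsilon u_0t/(32D)$ for all $t\ge 32\ell/u_0$.

*Proof.* Suppose step $j$ replaces $a'$ by $a$. The first $j-1$ items are already final. Each product in (1) is either unchanged or has the factor $1-w_t(a')$ replaced by $1-w_t(a)$. The changed products have $k\ge j$ and contain the factor $r_j$. So the reward drops by at most

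$$
\gamma_jr_j\big(U_t(a')-L_t(a)\big)_+\le\gamma_jr_j\big(\mathrm{bid}_j(a)-L_t(a)\big)\le\lambda_tr_j\iota_t(a).
$$

Summing over swaps gives $f(B_t,w_t)-f_t\le\lambda_t\mathcal I_t$. Since $\lambda_t$ is nondecreasing,

$$
\sum_{s\le t}[f(B_s,w_s)-f_s]\le\lambda_tD=\epsilon Z_t\le\epsilon\sum_{s\le t}f_s .
$$

This implies (2), because $1/(1+\epsilon)\ge1-\epsilon$. It also gives $\sum_{s\le t}f_s\ge u_0t/2$. Hence $Z_t\ge u_0(t-1)/8-\ell\ge u_0t/32$ for $t\ge32\ell/u_0$. ∎

## 5 Regret Analysis

Let $p_k$ be a lower bound on the probability of reaching position $k$, valid for every list in every round. We may take $p_1=1$, and $p_K$ plays the role of $p^*$ in [20]. The letters $c,c',C$ denote positive universal constants.

### 5.1 Upper bound on the regret

**Theorem 1.** With probability at least $1-\delta$, Algorithm 1 satisfies (2) and

$$
R(T)\le \frac{C\sqrt{C_\gamma}\,\ell^3}{u_0}\,\Psi.\tag{4}
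$$

On the same event, for every $k\le K$,

$$
R(T)\le C\ell d\sqrt{\frac{C_\gamma T}{p_k}}+C\,\frac{F(\bar w)}{u_0}\Big(\ell+\frac{\ell^3d^2\gamma_k}{\epsilon}\Big).\tag{5}
$$

*Proof.* Work on $\mathcal E$, where Lemma 3 gives (2). The rounds before $t_0=32\ell/u_0$ contribute at most $t_0F(\bar w)$ to the regret. This is within both bounds, since $\Psi\ge\Phi(1)\ge1$.

Fix a round $t\ge t_0$ and call its regret $\mathrm{reg}_t$. For $j\le K$ define

$$
M_j=\max_{j\le i\le|E|}w_t(a_i),\quad g_j=M_j-w_t(a_j),\quad \tilde r_j=\prod_{i<j}(1-M_i),\quad \pi_j=\tilde r_jM_j .
$$

Then $\tilde r_j\le r_j$, $\sum_j\pi_j\le1$ and $\sum_j\gamma_j\pi_j\le F(\bar w)$. By Cauchy–Schwarz, $\sum_j\gamma_j\sqrt{\pi_j}\le\sqrt{C_\gamma}$.

The $j$-th largest weight is at most $M_j$, so the optimal reward is at most that of a list with weights $M_1,\dots,M_K$. Lower these weights to $w_t(a_j)$ in the order $j=K,\dots,1$. The slope bound after (1) gives

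$$
\mathrm{reg}_t\le\sum_j\gamma_j\tilde r_jg_j .
$$

Consider a nonzero term. Put $b_j=M_j-g_j/2$ and $q_j=1-b_j$, so that $q_j>0$ and $q_j\ge 1-\bar w$. We have $\tilde r_jb_j\le\pi_j$ and $\tilde r_j^{\,2}b_j/r_j\le\pi_j$. Lemma 4 below therefore gives, for every $k$,

$$
\tilde r_jg_j\le\min\Big\{4\pi_jq_j,\ \ \frac{4\pi_jq_j\gamma_k}{\lambda_t}+6\sqrt{\frac{\pi_jq_j\mathcal I_t}{\max\{q_j^{k-1},p_k\}}}\Big\}.\tag{6}
$$

Using $q_j^{k-1}$ in the denominator, together with $\pi_j\le\sqrt{\pi_j}$, we obtain

$$
\tilde r_jg_j\le 6\sqrt{\pi_j}\;q_j\min\Big\{1,\ \min_k\Big[\sqrt{\mathcal I_t/q_j^k}+\gamma_k/\lambda_t\Big]\Big\}.
$$

Comparing term by term with $\Phi(q_j)/T$ yields

$$
\mathrm{reg}_t\le6\sqrt{C_\gamma}\Big(1+\frac{\sqrt{T\mathcal I_t}}{d}+\frac{\epsilon T}{d^2\lambda_t}\Big)\frac{\Psi}{T}.
$$

Using $p_k$ in (6) instead yields

$$
\mathrm{reg}_t\le \frac{4F(\bar w)\gamma_k}{\lambda_t}+6\sqrt{\frac{C_\gamma\mathcal I_t}{p_k}}.
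$$

By Lemmas 2 and 3, $\sum_t\sqrt{\mathcal I_t}\le\sqrt{TD}$ and $\sum_{t\ge t_0}1/\lambda_t\le32D\ell/(\epsilon u_0)$. Summing the last two displays over $t$ proves (4) and (5). ∎

*Remark 1.* Bound (5) holds for all depths $k$ at once, although the algorithm does not know the $p_k$. For $k=1$ it does not involve $p^*$. For $k=K$ its first term has no worse dependence on $K$ and $p^*$ than that of [20], and the term in $1/\epsilon$ is only $\tilde O(d^2\gamma_K/(\epsilon u_0))$.

**Lemma 4.** On $\mathcal E$, suppose $\lambda_t$, $g_j$ and $r_j$ are positive. Write $g=g_j$, $b=b_j$ and $q=q_j$. Then $g\le4bq$, and for every $k\le K$,

$$
g\le\frac{4bq\gamma_k}{\lambda_t}+\sqrt{\frac{32\,bq\,\mathcal I_t}{r_j\max\{q^{k-1},p_k\}}}.
$$

*Proof.* We drop the index $t$. Both $b-g/2$ and $b+g/2$ lie in $[0,1]$, so $g/2\le\min\{b,q\}\le2bq$.

Let $a^*$ be an item at a place $\ge j$ with weight $M_j=b+g/2$. Let $i$ be the first place $\ge j$ with $U(a_i)\ge b$. It exists and is no later than the place of $a^*$. Put $k'=\max\{j,k\}$ and $i'=\min\{i,k'\}$. We claim that

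$$
r_{i'}\ge r_j\max\{q^{k-1},p_k\}.
$$

If $k\le j$, this holds because $i'=j$. Otherwise $r_{i'}\ge r_k\ge p_k$. Also, the items at places $j,\dots,i'-1$ have weights below $b$, so $r_{i'}\ge r_jq^{k-1}$.

It now suffices to show that $\mathcal I\ge r_{i'}g^2/(32bq)$ or $g\le4bq\gamma_{k'}/\lambda$.

**Case 1: $m<i'$.** The loop ended early, so $\sum_{h\le m}\iota(a_h)\ge1$ and $\mathcal I\ge r_m\ge r_{i'}$. Since $g^2\le32bq$, the first alternative holds.

**Case 2: $i'\le m$ and $i\le k'$.** Here $i=i'$. The confidence intervals of $a_j$ and $a_i$ together cover $[b-g/2,b]$. This is clear if $i=j$, and otherwise it follows from $L(a_i)\le U(a_j)$ in (3). So one of the two intervals contains a subinterval of $[b-g/2,b]$ of length $g/4$. By monotonicity, its information is at least

$$
\frac{(g/4)^2}{b(q+g/2)}\ge\frac{g^2}{32bq}.
$$

Both places are at most $m$ and are reached with probability at least $r_{i'}$. The first alternative holds.

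**Case 3: $i'\le m$ and $i>k'$.** Here $k'\le m$, $U(a_{k'})<b$, and $a^*$ lies behind place $k'$. By (3), $\mathrm{bid}_{k'}(a^*)<b<U(a^*)$. With $y=b-L(a^*)$, this means that $y>0$ and $\lambda\iota(a^*)/\gamma_{k'}<y$. On the other hand,

$$
\iota(a^*)\ge\iota(b-y,\,b+g/2)=\frac{y+g/2}{b+g/2}\cdot\frac{y+g/2}{y+q}\ge\frac{y}{2b}\cdot\frac{g}{2q},
$$

where we used $g/2\le b$ and $g/2\le q$. The second alternative follows. ∎

### 5.2 Lower bound on the regret

Fix $b\in(0,1)$ and $q=1-b$. Define the *price* of position $k$ as

$$
\kappa_k=\sum_{h=k}^K\mu_hq^{h-k}\in[\mu_k,\gamma_k].
$$

When all weights equal $b$, the slope of $f$ in the $k$-th weight is $q^{k-1}\kappa_k$. Thus $\kappa_k$ is the slope per observation.

**Theorem 2.** Let $d\ge2$ and $\Delta=c\,bq\,z$, where $c=10^{-13}$ and

$$
z=\min\Big\{\frac1{\ln(eT)},\ \min_{k\le K}\Big[\frac{d}{\sqrt{Tq^k}}+\frac{d^2\kappa_k}{\epsilon F(b)T}\Big]\Big\}.\tag{7}
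$$

There is a family of instances with fixed contexts and a fixed baseline, in which the baseline items have weight $b$ and all weights are within $81\Delta$ of $b$, with the following property. Any algorithm that satisfies (2) with probability at least $9/10$ on every member has, on some member,

$$
\mathbb ER(T)\ge\tfrac18\,T\,[F(b+\Delta)-F(b)].
$$

For top-first algorithms the same holds with

$$
z=\min\Big\{1,\ \frac d{\sqrt{Tq}}+\frac{d^2b\,\kappa_1}{\epsilon F(b)T}\Big\}.\tag{8}
$$

The proof is in Appendix B. With this choice of $\Delta$, every position is either too slow or too expensive to supply the roughly $d^2bq/\Delta^2$ observations needed to find a good item. The algorithm may be randomized and may know the family, including $b$.

### 5.3 Minimax regret

**Theorem 3.** Let $d\ge2$ and $u_0\le\bar w/4$, and suppose $\gamma_{k+1}\le\rho\gamma_k$ for all $k$, where $\rho<1$. Then

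$$
\frac{c'u_0(1-\rho)^2}{\ln(eT)}\,\Psi\ \le\ R^*\ \le\ \frac{C\ln^3(eKT)}{u_0\sqrt{1-\rho}}\,\Psi .
$$

Among top-first algorithms, the minimax regret is at least

$$
c'u_0^2(1-\rho)^2\min\{T,\ d\sqrt T+d^2/\epsilon\}.
$$

*Proof.* For the upper bound, use (4) with $\delta=1/(10T)$ and $C_\gamma\le1/(1-\rho)$.

For the lower bound, note that $\Phi(q)/q$ is nonincreasing and $1-2u_0\ge1/2$. So $\Phi(q)\le2\Phi(1-2u_0)$ for $q\ge1-2u_0$, and it suffices to treat positive $q\in[1-\bar w,1-2u_0]$.

We move the level slightly to keep all weights below $\bar w$. Put

$$
b=1-q,\qquad \Lambda=\ln(eT),\qquad q'=q\Big(1+\frac b{2\Lambda}\Big),\qquad b'=1-q'.
$$

Apply Theorem 2 at level $b'$. We have $F(b')\ge b'\ge b/2\ge u_0$ and $81\Delta\le bq/(2\Lambda)=b-b'$. Hence the instances satisfy Assumptions 1 and 2.

Next, $\kappa_k\ge(1-\rho)\gamma_k$, $F(b')\le1$ and $F(b'+\Delta)-F(b')\ge\mu_1\Delta\ge(1-\rho)\Delta$. Therefore

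$$
R^*\ge c\,u_0(1-\rho)^2\,\Phi(q')/(8\Lambda).
$$

Since $b\le\ln(1/q)$, we have $q'\le q^{1-1/(2\Lambda)}$. Together with $T^{1/(2\Lambda)}\le2$, this gives $(q')^{-k/2}\ge\frac12\min\{T,q^{-k/2}\}$ for all $k$. Replacing $q^{-k/2}$ by $\min\{T,q^{-k/2}\}$ does not change $\Phi(q)$, and $q'\ge q$. So $\Phi(q')\ge\Phi(q)/2$, which proves the lower bound.

For top-first algorithms, apply (8) at level $b=2u_0$. All weights are then at most $2b\le\bar w$, and the same estimates of $\kappa_1$ and $F$ give the claim. ∎

## 6 Examples

### 6.1 Geometric discounts

Let $\gamma_k=\gamma^{k-1}$ with $\gamma\in(0,1)$, and let $d\ge2$ and $u_0\le\bar w/4$. Here $\tilde\Theta$ hides powers of $\ln(eKT)$ and constants depending only on $\gamma$, $\bar w$ and $u_0$.

**Corollary 1.** If $\bar w<1$, then

$$
R^*=\tilde\Theta\Big(\min\Big\{T,\ d\sqrt T+(d\sqrt T)^{1-\nu}\Big(\frac{d^2}\epsilon\Big)^{\nu}+\frac{\gamma^Kd^2}{\epsilon}\Big\}\Big),\qquad
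\nu=\frac{\ln(1-\bar w)}{\ln(1-\bar w)+2\ln\gamma}.
$$

**Corollary 2.** If $\bar w=1$ and $d^2/\epsilon\le T\le d^2/\epsilon^2$, then

$$
R^*=\tilde\Theta\Big(\frac{d^2}{\epsilon}\Big[\gamma^K+\exp\Big(-\sqrt{8\,\ln\frac1\gamma\,\ln\frac{d}{\epsilon\sqrt T}}\ \Big)\Big]\Big).
$$

*Proof of both corollaries.* Put $\alpha=\ln(1/\gamma)$, $s=\ln(1/q)$, $X=d/(\epsilon\sqrt T)$ and $\nu(s)=s/(s+2\alpha)$. Then

$$
\Phi(q)=e^{-s}\min\{T,\ d\sqrt T\,H(s)\},\qquad H(s)=\min_{k\le K}\big[e^{sk/2}+X\gamma^{k-1}\big].
$$

Up to constants depending only on $\gamma$,

$$
H(s)\asymp e^{s/2}+X^{\nu(s)}+X\gamma^K.\tag{9}
$$

Indeed, each term on the right is at most $H(s)$. For the middle term, use $X^{\nu(s)}=(e^{sk/2})^{1-\nu(s)}(X\gamma^k)^{\nu(s)}$, which holds for every $k$. Conversely, let $k^*$ be the real solution of $e^{sk/2}=X\gamma^k$, at which both sides equal $X^{\nu(s)}$. Choose $k=1$ if $k^*<1$, $k=K$ if $k^*>K$, and $k=\lfloor k^*\rfloor$ otherwise.

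If $\bar w<1$, monotonicity of $\Phi(q)/q$ gives $\Phi(1-\bar w)\le\Psi\le\Phi(1-\bar w)/(1-\bar w)$. Corollary 1 follows from (9) and Theorem 3.

In Corollary 2 we have $X\ge1$ and $d\sqrt T\,X\le T$. The minimum with $T$ therefore does not truncate the last two terms of (9). The first term contributes at most $d\sqrt T$ to $\Phi(q)$, which equals the contribution of the middle term at $s=0$. Hence

$$
\Psi\asymp d\sqrt T\Big[X\gamma^K+\sup_{s\ge0}e^{-s}X^{\nu(s)}\Big].
$$

Finally,

$$
e^{-s}X^{\nu(s)}=\gamma^{-2}X\exp\Big(-(s+2\alpha)-\frac{2\alpha\ln X}{s+2\alpha}\Big)\le\gamma^{-2}Xe^{-\sqrt{8\alpha\ln X}} .
$$

If $\ln X\ge2\alpha$, equality holds at $s+2\alpha=\sqrt{2\alpha\ln X}$. Otherwise the supremum and the right side are both of constant order. ∎

*Remark 2.* The constraint affects the order of the regret only when $\epsilon<d/\sqrt T$. In that range, for long lists and $\bar w<1$, the nontrivial part of the regret grows as $T^{(1-\nu)/2}$. A term independent of $T$ remains an upper bound on the price but does not describe it. If $\bar w=1$, a highly attractive baseline hides the cheap positions and the saving is smaller. For long lists it still exceeds every power of $\ln T$ when $d/(\epsilon\sqrt T)$ grows polynomially in $T$.

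### 6.2 Arbitrary discounts and rare clicks

If the whole list is usually read, the last discount determines the price for every profile.

**Corollary 3.** Let $d\ge2$, $\bar w=1/(2K)$ and $u_0=F(1/(4K))$. For any nonincreasing discounts with $d\sqrt{C_\gamma T}\le d^2\gamma_K/\epsilon\le u_0T$, we have $R^*=\tilde\Theta(d^2\gamma_K/\epsilon)$, with universal constants.

*Proof.* We may take $p_K=1/2$, and $F(\bar w)\le2u_0$ by concavity. So (5) with $k=K$ and $\delta=1/(10T)$ gives the upper bound.

For the lower bound, apply Theorem 2 with $b=1/(4K)$. All weights are at most $2b=\bar w$, and $\kappa_k\ge q^K\gamma_k\ge\frac34\gamma_K$. On $[0,\bar w]$, the derivative $F'(w)=\sum_kk\mu_k(1-w)^{k-1}$ varies by at most a factor of two. Hence $F(b+\Delta)-F(b)\ge\Delta u_0/(2b)$, and

$$
R^*\ge c'\min\{u_0T/\ln(eT),\ d^2\gamma_K/\epsilon\}.\qquad∎
$$

## 7 Discussion and Conclusion

For the disjunctive reward, we have determined how far the bound of Wang et al. can be improved. When discounts decay at least geometrically, the minimax regret is $\tilde\Theta(\Psi)$. This can be polynomially smaller than the best possible regret of an algorithm that switches whole lists.

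The results do not cover general monotone Lipschitz rewards. For slowly decaying or flat discounts, Theorems 1 and 2 remain valid, but in general we have not shown that they match outside the range of Corollary 3. The lower bound uses a number of items exponential in $d$, and smaller catalogues may allow better dependence on $d$. We have not optimized constants or logarithms.

## References

1. Abbasi-Yadkori, Y., Pál, D., Szepesvári, C.: Improved algorithms for linear stochastic bandits. NeurIPS (2011)
2. Brascamp, H.J., Lieb, E.H.: On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. J. Funct. Anal. 22 (1976)
3. Cheng, Q.: Reserve-aware contrast certificates for conservative bandits with uncertain baselines. arXiv:2609.39106 (2026)
4. Combes, R., Magureanu, S., Proutiere, A., Laroche, C.: Learning to rank: regret lower bounds and efficient algorithms. SIGMETRICS (2015)
5. Deb, R., Ghavamzadeh, M., Banerjee, A.: Conservative contextual bandits: beyond linear representations. arXiv:2412.06165 (2024)
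6. Du, Y., Wang, S., Huang, L.: A one-size-fits-all solution to conservative bandit problems. AAAI (2021)
7. Garcelon, E., Ghavamzadeh, M., Lazaric, A., Pirotta, M.: Improved algorithms for conservative exploration in bandits. AAAI (2020)
8. Hu, T., Cai, L., Vlatakis-Gkaragkounis, E.V.: Three worlds for the price of a logarithm. arXiv:2610.36245 (2026)
9. Katariya, S., Kveton, B., Wen, Z., Potluru, V.K.: Conservative exploration using interleaving. AISTATS (2019)
10. Kazerouni, A., Ghavamzadeh, M., Abbasi-Yadkori, Y., Van Roy, B.: Conservative contextual linear bandits. NeurIPS (2017)
11. Kveton, B., Szepesvári, C., Wen, Z., Ashkan, A.: Cascading bandits: learning to rank in the cascade model. ICML (2015)
12. Lattimore, T.: The Pareto regret frontier for bandits. NeurIPS (2015)
13. Li, C., Kveton, B., Lattimore, T., Markov, I., de Rijke, M., Szepesvári, C., Zoghi, M.: BubbleRank: safe online learning to re-rank via implicit click feedback. UAI (2019)
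14. Li, S., Wang, B., Zhang, S., Chen, W.: Contextual combinatorial cascading bandits. ICML (2016)
15. Liu, X., et al.: Contextual combinatorial bandits with probabilistically triggered arms. ICML (2023)
16. Lovász, L., Vempala, S.: The geometry of logconcave functions and sampling algorithms. Random Struct. Algorithms 30 (2007)
17. Oh, M., Lee, H.: Linear contextual bandits with quasi-optimism. arXiv:2612.09742 (2026)
18. Rusmevichientong, P., Tsitsiklis, J.N.: Linearly parameterized bandits. Math. Oper. Res. 35 (2010)
19. Vial, D., Sanghavi, S., Shakkottai, S., Srikant, R.: Minimax regret for cascading bandits. NeurIPS (2022)
20. Wang, K., Zhao, C., Li, S., Shao, S.: Conservative contextual combinatorial cascading bandit. arXiv:2104.08615 (2021)
21. Wu, Y., Shariff, R., Lattimore, T., Szepesvári, C.: Conservative bandits. ICML (2016)
22. Yang, Y., et al.: A reduction-based framework for conservative bandits and reinforcement learning. ICLR (2022)
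23. Zhang, X., Li, S., Liu, W., Zhang, S.: Contextual combinatorial conservative bandits. arXiv:1911.11337 (2019)
24. Zhou, D., Gu, Q., Szepesvári, C.: Nearly minimax optimal reinforcement learning for linear mixture Markov decision processes. COLT (2021)

## Appendix A. Proofs of Lemmas 1 and 2

We use Ville's inequality: a nonnegative supermartingale that starts at 1 ever exceeds $e^x$ with probability at most $e^{-x}$.

*Proof of Lemma 1.* Reveal the outcomes one at a time; there are at most $KT$ of them. The noise $\eta_i=Y_i-\theta_*^\top x_i$ is a martingale difference with $|\eta_i|\le1$. Let $\sigma_i^2$ be its conditional variance.

Let $\mathcal N$ be a $\zeta^2$-net of the ball of radius 2, with $|\mathcal N|\le(5K^2T^2)^d$. For $u'\in\mathcal N$, let $z_i$ be $u'^\top x_i/v_i$ clipped to $[-2,2]$. It is known before $Y_i$ is revealed. Since $e^y\le1+y+y^2$ for $|y|\le1$, the process $\exp\sum_i(z_i\eta_i/8-z_i^2\sigma_i^2/64)$ is a supermartingale. So, except with probability $|\mathcal N|e^{-2d\ell}\le\delta/5$, at all times and for all $u'\in\mathcal N$,

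$$
\sum_iz_i\eta_i\le\frac18\sum_iz_i^2\sigma_i^2+16d\ell.\tag{10}
$$

Assume (10) and argue by induction. If $\theta_*\in \mathcal C_{t-1}$, then $\theta_*$ and $\hat\theta_t$ both lie in $\Theta_s$ for every $s\le t$. Put $u=\hat\theta_t-\theta_*$ and $Q=\sum_i(u^\top x_i)^2/v_i$. For an outcome $i$ whose interval was $[L,U]$,

$$
|u^\top x_i|\le U-L\le U(1-L)\le v_i,\qquad \sigma_i^2\le U(1-L)\le v_i .
$$

Take $u'\in\mathcal N$ within $\zeta^2$ of $u$. No clipping occurs, and $|z_i-u^\top x_i/v_i|\le\zeta$. Thus $\sum_iz_i^2\sigma_i^2\le2Q+2$. The optimality of $\hat\theta_t$ and (10) give

$$
Q\le2\sum_i\frac{\eta_i\,u^\top x_i}{v_i}\le2\Big(1+\frac{2Q+2}8+16d\ell\Big).
$$

So $Q\le64d\ell+5$ and $\|u\|_{V_t}^2\le Q+4\le\beta$. Hence $\theta_*\in \mathcal C_t$. ∎

*Proof of Lemma 2.* Let $J_t=\sum_{j\le\min\{O_t,m_t\}}\iota_t(a_j)$, with $J_t=\mathcal I_t=0$ if the algorithm has stopped updating. The exit rule gives $J_t\le2$, and the conditional mean of $J_t$ is $\mathcal I_t$.

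For $x\in[0,1]$ we have $e^x\le1+2x$ and $e^{-x}\le1-x/2$. So for an adapted sequence $X_s\in[0,1]$ with conditional means $\bar X_s$, each of the inequalities

$$
\sum_{s\le t}X_s\le2\sum_{s\le t}\bar X_s+\ell,\qquad \sum_{s\le t}\bar X_s\le2\sum_{s\le t}X_s+2\ell
$$

holds for all $t$, except with probability $e^{-\ell}\le\delta/5$. Apply both to $G_s$, and the second to $J_s/2$. Let $\mathcal E$ be the intersection of these three events with that of Lemma 1. The validity of the intervals and the bounds on $Z_t$ follow at once.

Consider an outcome $i$ of round $t$, with interval $[L,U]$. Since $\Theta_t\subseteq\mathcal C_{t-1}$, we have $U-L\le2\sqrt\beta\,\|x_i\|_{V_{t-1}^{-1}}$. Also $\iota(L,U)\le(U-L)^2/v_i+\zeta$, because $\iota(L,U)\le U(1-L)$. Let $s_t$ be the sum of $\|x_i\|^2_{V_{t-1}^{-1}}/v_i$ over the outcomes of round $t$. Using $J_t\le2$,

$$
J_t\le4\beta\min\{1,s_t\}+\frac1T\le8\beta\ln(1+s_t)+\frac1T\le8\beta\ln\frac{\det V_t}{\det V_{t-1}}+\frac1T .
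$$

Since $\det V_T\le(1+K^2T^2)^d\le e^{2d\ell}$, we get $\sum_tJ_t\le1200d^2\ell^2+1$. Therefore $\sum_t\mathcal I_t\le2\sum_tJ_t+4\ell\le D$. ∎

## Appendix B. Proof of Theorem 2

We use two published facts.

- **(F1)** [2] A probability density on $\mathbb R^n$ that equals $e^{-\|\vartheta\|^2/2}$ times a log-concave function has covariance matrix $\Sigma\preceq I$.
- **(F2)** [16] A log-concave probability density gives mass at least $1/e$ to every closed halfspace containing its mean.

**The instances.** Let $n=d-1$. For $\vartheta\in[-1,1]^n$ put

$$
\theta_*=\big(\sqrt b,\ \sqrt{80\Delta/n}\,\vartheta\big).
$$

The $K$ baseline items have context $(\sqrt b,0)$. For each $\xi\in\{\pm1\}^n$ there are $K$ *new* items with context $\big((b-\Delta)/\sqrt b,\ \sqrt{80\Delta/n}\,\xi\big)$, and hence with weight

$$
w(\xi)=b-\Delta+80\Delta\langle\vartheta,\xi\rangle/n .
$$

All squared norms are at most $b+80\Delta\le1$. Since $\Delta\le cbq$, every weight $w$ satisfies $w\ge b/2$ and $1-w\ge q/2$. Also $(81\Delta)^2/q\le\Delta/4$.

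Draw the coordinates of $\vartheta$ independently from the standard Gaussian conditioned on $[-1,1]$. It suffices to bound the regret averaged over this prior.

**Loss against the baseline.** For a list $A$, write $1-w(a_j)=q(1+y_j)$, so that $|y_j|\le1/2$. Using $x-1\ge\ln x$ and $\ln(1+y)\ge y-y^2$,

$$
F(b)-f(A,w)=\sum_k\mu_kq^k\Big[\prod_{j\le k}(1+y_j)-1\Big]\ge\sum_jq^{j}\kappa_j\,(y_j-y_j^2).
$$

A baseline item has $y_j=0$. A new item with sign vector $\xi$ has

$$
q(y_j-y_j^2)\ge\Delta\Big(\frac34-\frac{80\langle\vartheta,\xi\rangle}{n}\Big).
$$

Give each new item shown at position $j$ the *stake* $q^{j-1}\kappa_j$. Let $S_t$ be the total stake in rounds $1,\dots,t$, and put $S^*=2\epsilon F(b)T/\Delta$. Let $\tau$ be the first round with $S_t>S^*$, or $T$ if there is none. Let $\bar\xi$ be the stake-weighted average of the sign vectors shown in rounds $1,\dots,\tau$, or zero if there are none. Then $\|\bar\xi\|\le\sqrt n$ and

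$$
\sum_{t\le\tau}[F(b)-f(A_t,w)]\ge\Delta S_\tau\Big(\frac34-\frac{80\langle\vartheta,\bar\xi\rangle}n\Big).\tag{11}
$$

Let $\mathcal G$ be generated by the learner's random seed and the feedback before round $\tau$. Both $\tau$ and $\bar\xi$ are $\mathcal G$-measurable.

**The number of observations.** Let $N$ be the expected number of outcomes of new items observed before round $\tau$. We claim that

$$
N\le9c\,d^2bq/\Delta^2.\tag{12}
$$

We use that $S_{\tau-1}\le S^*$, and that the event $\{t<\tau\}$ is determined before the feedback of round $t$.

First take $z$ from (7). Let $k$ be the first position with $Tq^k\le4d^2/z^2$, or $K+1$ if there is none. For $j<k$ we have $d/\sqrt{Tq^j}<z/2$, so (7) forces

$$
\kappa_j\ge\frac{z\,\epsilon F(b)T}{2d^2}.
$$

The choice of $k$ also gives $Tq^{k-1}\ge1$, and hence $(k-1)b\le\ln T$. In any list, a position $j\le k$ is therefore reached with probability at most

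$$
q^{j-1}(1+81\Delta/q)^{k-1}\le q^{j-1}e^{81c}\le2q^{j-1}.
$$

If $k>1$, the positions before $k$ contribute to $N$ at most

$$
\frac{2S^*}{\min_{j<k}\kappa_j}\le\frac{8d^2}{z\Delta}=\frac{8c\,d^2bq}{\Delta^2}.
$$

If $k\le K$, the remaining positions contribute at most

$$
T\cdot2q^{k-1}\cdot\frac2b\le\frac{16d^2}{z^2bq}=\frac{16c^2d^2bq}{\Delta^2},
$$

because every weight is at least $b/2$. This proves (12).

Now take a top-first algorithm and $z$ from (8). A round that shows a new item has stake at least $\kappa_1$ and yields at most $2/b$ observations in expectation. So $N\le\frac2b\min\{T,S^*/\kappa_1\}$. If $z\le2d/\sqrt{Tq}$, then $2T/b\le8d^2/(z^2bq)$. Otherwise $z\le2d^2b\kappa_1/(\epsilon F(b)T)$, and $2S^*/(b\kappa_1)\le8d^2/(z\Delta)$. In both cases (12) holds.

**The posterior.** Reveal the outcomes one at a time. Each likelihood factor is positive and affine in $\vartheta$ on the cube, so (F1) applies to every posterior. An outcome of a baseline item leaves the posterior unchanged.

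Consider an outcome $Y$ of a new item $\xi$. Let $p$ be its predictive mean and $\Sigma$ the current posterior covariance. By Bayes' rule, the posterior mean changes by

$$
\frac{Y-p}{p(1-p)}\cdot\frac{80\Delta}{n}\,\Sigma\xi .
$$

Since $p(1-p)\ge bq/4$ and $\|\Sigma\xi\|^2\le n$, the conditional second moment of this increment is at most $25600\Delta^2/(nbq)$.

The posterior mean is a martingale that starts at zero, and we stop it at a bounded stopping time. By orthogonality of increments, (12) and $d\le2n$, the vector $\bar\vartheta=\mathbb E[\vartheta\mid\mathcal G]$ satisfies

$$
\mathbb E\|\bar\vartheta\|^2\le\frac{25600\,\Delta^2N}{nbq}\le10^6c\,n .
$$

By Markov's inequality, $\|\bar\vartheta\|\le\sqrt n/320$ with probability at least $0.9$. In that case $\langle\bar\vartheta,\bar\xi\rangle\le n/320$. Applying (F2) conditionally on $\mathcal G$, the event

$$
\mathcal A=\{\langle\vartheta,\bar\xi\rangle\le n/320\}
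$$

has probability at least $0.9/e>0.33$.

**Conclusion.** Let $\mathcal B=\{\|\vartheta\|_1\ge n/40\}$. Each $|\vartheta_i|$ has density at most $1.2$, so

$$
\mathbb P(\mathcal B^c)\le\frac{(1.2n/40)^n}{n!}\le(0.03e)^n<0.09 .
$$

Thus $\mathcal A$, $\mathcal B$ and constraint (2) hold together with probability at least $0.33-0.09-0.1>1/8$.

On this event, the left side of (11) is at least $\Delta S_\tau/2$. By (2) it is at most $\epsilon F(b)T$. Hence $S_\tau\le S^*$, which forces $\tau=T$. Inequality (11) then shows that the learner's total expected reward $\sum_tf(A_t,w)$ is at most $TF(b)$.

On $\mathcal B$, the $K$ items with $\xi=\operatorname{sign}\vartheta$ have weight at least $b+\Delta$. So the regret on this event is at least $T[F(b+\Delta)-F(b)]$. Regret is nonnegative everywhere, and the theorem follows. ∎
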